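# ON THE ADMISSIBLE RELAXATION RULES IN A PROXIMAL POINT ALGORITHM FOR QUASI-EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djafari Rouhani and Mohebbi proved the strong convergence of an anchored proximal point algorithm for quasi-equilibrium problems in a uniformly convex and uniformly smooth Banach space $E$, with relaxation parameters $\gamma_k\in[\varepsilon,1]$. We study how far this range can be enlarged. Call a rule $\gamma_k=\Gamma(\alpha_k)$ admissible if their conclusion holds for all problems satisfying their hypotheses and all vanishing, nonsummable anchoring weights $\alpha_k$. We prove that a rule $\Gamma\le1$ is admissible if and only if $\omega_E(\alpha)=o(\Gamma(\alpha))$, where $\omega_E$ is the modulus of continuity of the inverse duality mapping. In infinite dimensional $L^p$ spaces, $1<p<\infty$, $p\ne2$, an arbitrary rule is admissible if and only if
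$$\alpha^{1/(\max\{p,2\}-1)}=o(\Gamma(\alpha))\quad\text{and}\quad\Gamma(\alpha)\le1+\sigma_p+o(\sqrt\alpha),$$
where $\sigma_p$ is the symmetry coefficient of $|t|^p$. In these spaces, for any prescribed vanishing, nonsummable weights, we also find the critical coefficient of $\sqrt{\alpha_k}$ for boundedness of the iterates.

**Keywords.** Duality mapping; Proximal point method; Quasi-equilibrium problem; Relaxation parameter; Symmetry coefficient.

**2020 Mathematics Subject Classification.** 90C33, 65K15, 47J25, 46B20.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a uniformly convex and uniformly smooth real Banach space $E$. Given $f:C\times C\to\mathbb R$ and $K:C\to2^C$, the quasi-equilibrium problem QEP$(f,K)$ asks for a point $x^*\in K(x^*)$ with
$$f(x^*,y)\ge0\quad\text{for every }y\in K(x^*).$$
The choice $K\equiv C$ gives the equilibrium problem studied by Blum and Oettli [4]. Bifunctions that are affine in $y$ give quasi-variational inequalities.

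Djafari Rouhani and Mohebbi treated QEP$(f,K)$ by a proximal method in [5] and by an extragradient method in [6]. In [7] they proposed a cheaper algorithm. It computes the generalized projection $y^k$ of the iterate $x^k$ onto $K(x^k)$ and forms the single half-space
$$H_k=\Big\{y\in E:\ \langle y-x^k,Jx^k-Jy^k\rangle\le-\frac{\gamma_k}{2}\phi(x^k,y^k)\Big\}.\tag{1.1}$$
Here $J$ is the duality mapping and $\phi$ is Alber's functional. The iterate is projected onto $H_k$, pulled towards an anchor with weight $\alpha_k$, and then subjected to a proximal step for $f$. Strong convergence is proved in [7] for $\gamma_k\in[\varepsilon,1]$. The lower bound keeps the cut from becoming shallow, and the upper bound ensures that $H_k$ contains the fixed points of $K$.

Bounds of this kind are also imposed on the averaging parameters in the Halpern–Mann theorems of Nilsrakoo and Saejung [13] and of Aoyama, Kimura and Kohsaka [2]. Recently, Sulaver [15] showed for a related iteration in Hilbert spaces that the relaxation parameter may vanish, provided that $\alpha_k$ is negligible in comparison with it, and that this scale is sharp.

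As for long steps, Bauschke, Bolte and Teboulle [3] introduced the symmetry coefficient of a Bregman distance and used one plus this coefficient in a step size bound. Kindermann [12] proved that it is positive for the $p$-th power of the $L^p$ norm. Nilsson and Giselsson [14] studied its value for homogeneous functions. We write $\sigma_p$ for the symmetry coefficient of $|t|^p$.

We give necessary and sufficient conditions for the algorithm of [7], keeping its hypotheses on $f$ and $K$. A rule $\gamma_k=\Gamma(\alpha_k)$ is called admissible if the conclusion of [7] holds for all such problems and all weights with $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Our results are as follows.

* In every space $E$ as above, a rule $\Gamma\le1$ is admissible exactly when the modulus of continuity of $J^{-1}$ at scale $\alpha$ is $o(\Gamma(\alpha))$ (Theorem 3.2). In particular, the Hilbert space condition $\alpha_k=o(\gamma_k)$ does not suffice in $\ell^p$ for $p>2$.
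* In $\ell^p$, $L^p(\Omega)$ and $W^{m,p}(\Omega)$, with $1<p<\infty$ and $p\ne2$, we determine all admissible rules (Theorem 3.3). The appearance of $1+\sigma_p$ is in keeping with [3]; our concern is what happens at and above this value. It is itself admissible, unlike its analogue $2$ in the Euclidean plane. A rule may exceed it by $o(\sqrt\alpha)$, and by no more.
* In the same spaces, and for any prescribed weights as above, the choice $\gamma_k=1+\sigma_p+c\sqrt{\alpha_k}$ keeps all orbits bounded if $c<c_p$, and allows an orbit to tend to infinity if $c>c_p$ (Theorem 3.4). The constant $c_p$ is given in (2.6).

Section 2 collects the geometric facts that we need. Section 3 states the main theorems and proves their positive parts. The counterexamples are constructed in Section 4, and Section 5 treats some concrete choices of the parameters.

## 2. Preliminaries

Throughout, $E\neq\{0\}$ is uniformly convex and uniformly smooth. The normalized duality mapping $J:E\to E^*$ is a homogeneous, strictly monotone bijection. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets, and $2J$ and $2J^{-1}$ are the derivatives of the squared norms. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$, and
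$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle,\tag{2.1}$$
$$\phi(q,z)-\phi(q,x)=\phi(x,z)-2\langle q-x,Jz-Jx\rangle,\tag{2.2}$$
$$\phi(s\xi,t\xi')=(s-t)^2+st\,\phi(\xi,\xi')\qquad(s,t\ge0,\ \|\xi\|=\|\xi'\|=1).\tag{2.3}$$

**Proposition 2.1** ([1, 11]). *(i) If $\{x^k\}$ and $\{y^k\}$ are bounded and $\phi(x^k,y^k)\to0$, then $x^k-y^k\to0$.*

*(ii) If $Q\subset E$ is nonempty, closed and convex, then $\phi(\cdot,x)$ has a unique minimizer $P_Qx$ on $Q$, called the generalized projection. A point $z\in Q$ equals $P_Qx$ if and only if $\langle y-z,Jx-Jz\rangle\le0$ for all $y\in Q$.*

**Lemma 2.2** ([16]). *Suppose that $s_k\ge0$ and $s_{k+1}\le(1-a_k)s_k+a_kr_k$, where $a_k\in[0,1]$, $\sum a_k=\infty$ and $\limsup r_k\le0$. Then $s_k\to0$.*

Let $\operatorname{Fix}(K)=\{x\in C:x\in K(x)\}$. The hypotheses of [7] are the following.

B1: $f$ vanishes on the diagonal.

B2: $f$ is weakly upper semicontinuous in its first variable.

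B3: $f$ is convex and lower semicontinuous in its second variable.

B4: For some $\theta\ge0$ and all $x,y\in C$, $f(x,y)+f(y,x)\le\frac\theta2(\phi(x,y)+\phi(y,x))$.

B5: $f(x,y)\ge0$ implies $f(y,x)\le0$.

B6: $K$ has nonempty, closed and convex values, $\operatorname{Fix}(K)\ne\emptyset$, and $\phi(q,P_{K(x)}x)\le\phi(q,x)$ for all $q\in\operatorname{Fix}(K)$ and $x\in C$. Moreover, $K$ is demiclosed: if $x^k\rightharpoonup x$ and $\operatorname{dist}(x^k,K(x^k))\to0$, then $x\in\operatorname{Fix}(K)$.

As in [7], we also assume that
$$S^*=\{x\in\operatorname{Fix}(K):f(x,y)\ge0\text{ for all }y\in C\}\neq\emptyset .$$
Its points solve QEP$(f,K)$. The set $S^*$ is closed and convex. Indeed, so is $\operatorname{Fix}(K)$ by [7, Remark 2.8], and by Minty's lemma the second condition is equivalent to $f(y,x)\le0$ for all $y\in C$.

We measure the continuity of $J^{-1}$ by
$$\omega_E(\tau)=\sup\{\|J^{-1}v-J^{-1}\xi\|:\ \xi,v\in E^*,\ \|\xi\|=1,\ \|v-\xi\|\le\tau\}.$$
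Clearly $\omega_E(\tau)\ge\tau$, and $\omega_E(\tau)\to0$ as $\tau\to0$. Some of our results need the following condition.

**(L)** $1<p<\infty$, $p\ne2$, and $E$ is a closed subspace of some $L^p(\nu)$ that contains unit vectors $h_0,h_1,h_2,\dots$ with pairwise disjoint supports.

It holds for $\ell^p$, $L^p(\Omega)$ and $W^{m,p}(\Omega)$, where $\Omega\subset\mathbb R^n$ is nonempty and open and the Sobolev norm is $(\sum_{|\beta|\le m}\|\partial^\beta x\|_p^p)^{1/p}$. We write $p'=p/(p-1)$, $r=\max\{p,2\}$ and $t^{\langle s\rangle}=|t|^s\operatorname{sign}t$. Under (L), $Jx$ is integration against $\|x\|^{2-p}x^{\langle p-1\rangle}$. Hence, for nonzero finite sums,
$$J^{-1}\Big(\sum s_iJh_i\Big)=\Big(\sum|s_i|^{p'}\Big)^{2/p'-1}\sum s_i^{\langle p'-1\rangle}h_i.\tag{2.4}$$

**Lemma 2.3.** *(i) If $M\ge1$, $\|v\|,\|v'\|\le M$ and $\|v-v'\|\le M\tau$, then $\|J^{-1}v-J^{-1}v'\|\le2M(M+1)\omega_E(\tau)$.*

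*(ii) Under (L), the ratio $\omega_E(\tau)/\tau^{1/(r-1)}$ lies between two positive constants for $0<\tau\le1$.*

*Proof.* (i) Let $m$ be the least norm on the segment $[v,v']$. If $m\le\tau$, both endpoints have norm at most $(M+1)\tau$, and we are done. Otherwise all norms on the segment lie in $[m,(M+1)m]$. Cut it into $\lceil M/m\rceil\le2M/m$ pieces of length at most $m\tau$. By homogeneity, $J^{-1}$ changes by at most $(M+1)m\,\omega_E(\tau)$ across each piece.

(ii) The modulus of convexity of $L^p$ has power type $r$ [8]. Thus, for unit vectors and some $\kappa>0$,
$$\phi(\xi,\xi')\ge2(2-\|\xi+\xi'\|)\ge\kappa\|\xi-\xi'\|^r.$$
By (2.3) and (2.1), there is $M$ such that
$$\|x-y\|^r\le M\phi(x,y)\le2M\|x-y\|\,\|Jx-Jy\|\qquad(\|x\|\le2,\ \|y\|=1).$$
This gives the upper bound. For $p<2$ the lower bound is $\omega_E(\tau)\ge\tau$. For $p>2$, apply (2.4) to $Jh_0$ and $Jh_0+\tau Jh_1$. □

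For real $a,b$, let
$$D(a,b)=\frac{|a|^p}{p}+\frac{|b|^p}{p'}-ab^{\langle p-1\rangle},\qquad W(a,b)=\operatorname{sign}(p-2)\,\frac{|b|^p-|a|^p}{p}.$$
The function $D$ is positive off the diagonal. Near a nonzero point of the diagonal,
$$D(a,b)\sim D(b,a)\sim\tfrac{p-1}{2}|a|^{p-2}(a-b)^2.\tag{2.5}$$
So $D(b,a)/D(a,b)$ extends to a positive continuous function on the unit circle of $\mathbb R^2$, equal to $1$ on the diagonal. Its minimum is the symmetry coefficient $\sigma_p$. For $p\ne2$ we have $D(1,0)\ne D(0,1)$, and hence $0<\sigma_p<1$. We call $(a,b)$ *extremal* if $a\ne b$ and $D(b,a)=\sigma_pD(a,b)$.

**Lemma 2.4.** *If $p\ne2$, then $W(a,b)>0$ for every extremal pair.*

*Proof.* Direct calculation gives
$$D(a,b)-D(b,a)=(p-2)\int_{|a|}^{|b|}(t^{p-1}-ab\,t^{p-3})\,dt.$$
The integral has the sign of $|b|-|a|$. This is clear if $ab\le0$. If $ab>0$, the substitution $t=\sqrt{ab}\,e^s$ turns it into
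$$4(ab)^{p/2}\int_0^{\frac12\log(b/a)}\sinh((p-1)s)\sinh s\,ds.$$
For an extremal pair $D(a,b)>D(b,a)$, and the claim follows. □

The extremal pairs on the unit circle form a compact set, so for $p\neq2$ we may define
$$\Lambda_p=\max_{(a,b)\text{ extremal}}\frac{D(a,b)}{W(a,b)},\qquad A_p=\frac{\Lambda_p^2}{(p-1)(1-\sigma_p)},\qquad c_p=\sqrt{\frac{2(1+\sigma_p)}{A_p}}.\tag{2.6}$$

## 3. Strong convergence

By a *problem* we mean a triple $(C,f,K)$ satisfying B1–B6 and $S^*\ne\emptyset$. The following is the algorithm of [7], with the restriction on $\gamma_k$ removed.

**Algorithm 1.**

**1. Initialization:** Choose $x^0\in C$, numbers $\gamma_k>0$, and weights $\alpha_k\in(0,1)$ with
$$\alpha_k\to0,\qquad\sum\alpha_k=\infty.\tag{3.1}$$
Choose also $\beta_k\in[0,1]$ with $1-\beta_k=o(\alpha_k)$, a bounded sequence $\lambda_k>\theta$, anchors $u^k\to u$ in $E$, and a bounded sequence of errors $e^k\in E$.

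**2. Iterative step:** Put $y^k=P_{K(x^k)}x^k$, define $H_k$ by (1.1), and set
$$z^k=P_{H_k}x^k,\qquad Jw^k=\alpha_kJu^k+(1-\alpha_k)\big(\beta_kJz^k+(1-\beta_k)Je^k\big).$$
Let $x^{k+1}\in C$ solve
$$f(x^{k+1},y)+\lambda_k\langle y-x^{k+1},Jx^{k+1}-Jw^k\rangle\ge0\quad\text{for all }y\in C.\tag{3.2}$$

Under B1–B4, (3.2) has exactly one solution [10]; see [7, Proposition 3.1]. The condition $\sum\alpha_k=\infty$ is not displayed in [7, Theorem 3.4], but it is a hypothesis of the lemma on which that proof rests.

**Definition 3.1.** A function $\Gamma:(0,1)\to(0,\infty)$ is an *admissible rule* for $E$ if $x^k\to P_{S^*}u$ in norm for every problem in $E$ and every initialization of Algorithm 1 with $\gamma_k=\Gamma(\alpha_k)$.

We now state the main results. Their proofs are completed at the end of Section 4.

**Theorem 3.2.** *Let $E$ be uniformly convex and uniformly smooth. A rule $\Gamma\le1$ is admissible for $E$ if and only if*
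$$\lim_{\alpha\downarrow0}\frac{\omega_E(\alpha)}{\Gamma(\alpha)}=0.$$

**Theorem 3.3.** *Assume (L), and let $r=\max\{p,2\}$. A rule $\Gamma$ is admissible for $E$ if and only if*
$$\lim_{\alpha\downarrow0}\frac{\alpha}{\Gamma(\alpha)^{r-1}}=0\qquad\text{and}\qquad\limsup_{\alpha\downarrow0}\frac{\Gamma(\alpha)-1-\sigma_p}{\sqrt\alpha}\le0.$$

**Theorem 3.4.** *Assume (L). Fix any weights satisfying (3.1) and any $\gamma_k>0$.*

*(i) If $\limsup(\gamma_k-1-\sigma_p)/\sqrt{\alpha_k}<c_p$, then $\{x^k\}$ is bounded for every problem and every choice of the remaining inputs.*

*(ii) If $\liminf(\gamma_k-1-\sigma_p)/\sqrt{\alpha_k}>c_p$, then there are a problem and a starting point for which $\|x^k\|\to\infty$. One can take $C=E$, $f=0$, $u^k=0$, $\beta_k=1$, and $K$ single-valued and continuous with $S^*=\{0\}$.*

We begin with an exact description of the projection step. Let $Z_\gamma(x,y)$ be the generalized projection of $x$ onto the set (1.1) formed with $x,y,\gamma$. Note that $Z_\gamma(x,x)=x$. Put
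$$G_\gamma(x,z)=\phi(x,z)-\frac{\phi(x,z)+\phi(z,x)}{\gamma}=\frac{(\gamma-1)\phi(x,z)-\phi(z,x)}{\gamma}.$$
This quantity is nondecreasing in $\gamma$.

**Lemma 3.5.** *Let $\gamma>0$.*

*(i) If $y\ne x$, then $z=Z_\gamma(x,y)$ if and only if, for some $t>0$,*
$$Jz-Jx=t(Jy-Jx),\qquad2\langle z-x,Jy-Jx\rangle=\gamma\phi(x,y).\tag{3.3}$$
*In that case $G_\gamma(x,z)\le-(1-\gamma)t\,\phi(x,y)$, and for every $q\in E$,*
$$\phi(q,z)-\phi(q,x)-G_\gamma(x,z)=t\big(\phi(q,y)-\phi(q,x)\big).\tag{3.4}$$

*(ii) For every $z\ne x$ there is $y$ with $Z_\gamma(x,y)=z$ and*
$$\|y-x\|\ge\mu_\gamma(x,z):=\frac{\langle z-x,Jz-Jx\rangle}{\gamma\|Jz-Jx\|}>0.$$

*Proof.* (i) For $d\ne0$, the function $t\mapsto\langle J^{-1}(Jx+td)-x,d\rangle$ increases strictly and continuously from $0$ to $\infty$ on $[0,\infty)$. Hence (3.3) has exactly one solution $(t,z)$. This $z$ lies on the boundary of the half-space and satisfies the criterion of Proposition 2.1(ii).

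By (2.1) and (3.3), $\phi(x,z)+\phi(z,x)=t\gamma\phi(x,y)$. Therefore
$$G_\gamma(x,z)=\phi(x,z)-t\phi(x,y)\le-(1-\gamma)t\,\phi(x,y).$$
Applying (2.2) to $z$ and to $y$ gives (3.4).

(ii) Let $d=(Jz-Jx)/\|Jz-Jx\|$, $\mu=\mu_\gamma(x,z)$ and $y_s=J^{-1}(Jx+sd)$. The quotient
$$\frac{\phi(x,y_s)}s=\frac{\|Jx+sd\|^2-\|Jx\|^2}{s}-2\langle x,d\rangle$$
is continuous, and tends to $0$ as $s\downarrow0$ and to $\infty$ as $s\to\infty$. Choose $s$ so that it equals $2\mu$. Then (3.3) holds with $y=y_s$, and $2\mu s=\phi(x,y)\le2s\|y-x\|$ by (2.1). □

The next inequality is the source of the square root in Theorems 3.3 and 3.4.

**Lemma 3.6.** *Assume (L), and let $A>A_p$. There is $\eta_0>0$ such that*
$$(\sigma_p+\eta)\phi(x,z)-\phi(z,x)\le A\eta^2\|x\|\,\|z\|\qquad(x,z\in E,\ 0\le\eta\le\eta_0).$$

*Proof.* Put $F(a,b)=D(b,a)-\sigma_pD(a,b)\ge0$. Choose $\Lambda>\Lambda_p$ and $B<A$ with $\Lambda^2<B(p-1)(1-\sigma_p)$. We claim that, for some $M>0$,
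$$D(a,b)\le\Lambda W(a,b)+\sqrt{2B|a|^pF(a,b)}+MF(a,b)\qquad(a,b\in\mathbb R).\tag{3.5}$$
By homogeneity it suffices to work on the unit circle. Near the extremal pairs, $D<\Lambda W$ by Lemma 2.4 and (2.6). Near the diagonal, (2.5) gives
$$D=O((a-b)^2),\qquad|W|\sim|a|^{p-1}|a-b|,$$
$$\sqrt{2B|a|^pF}\sim\sqrt{B(p-1)(1-\sigma_p)}\;|a|^{p-1}|a-b|.$$
Thus (3.5) holds with $M=0$ on an open neighborhood of the zero set of $F$. Outside this neighborhood $F$ has a positive lower bound, so a large $M$ proves the claim.

For unit vectors $\xi,\xi'\in E$ we have $\int W(\xi,\xi')\,d\nu=0$ and $2\int D(\xi,\xi')\,d\nu=\phi(\xi,\xi')$. Let
$$X=2\int F(\xi,\xi')\,d\nu=\phi(\xi',\xi)-\sigma_p\phi(\xi,\xi').$$
Integrating (3.5) and using the Cauchy–Schwarz inequality, we get $\phi(\xi,\xi')\le2\sqrt{BX}+MX$. Hence, for small $\eta\geq0$,
$$(\sigma_p+\eta)\phi(\xi,\xi')-\phi(\xi',\xi)\le2\eta\sqrt{BX}-(1-M\eta)X\le\frac{B\eta^2}{1-M\eta}\le A\eta^2.$$
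The general case follows from (2.3), provided that $\sigma_p+\eta_0\le1$. □

Now consider a run of Algorithm 1. Put $q=P_{S^*}u$, $s_k=\phi(q,x^k)$ and $G_k=G_{\gamma_k}(x^k,z^k)$. With $\hat\alpha_k=\alpha_k+(1-\alpha_k)(1-\beta_k)$ we can write
$$Jw^k=\hat\alpha_kv^k+(1-\hat\alpha_k)Jz^k,\qquad\text{where }\hat\alpha_k/\alpha_k\to1\text{ and }v^k\to Ju.$$
Below, $k$ is so large that $\hat\alpha_k<1$. By B6 and (3.4),
$$\phi(q,z^k)\le s_k+G_k.\tag{3.6}$$
By B5 and (3.2), $\langle q-x^{k+1},Jx^{k+1}-Jw^k\rangle\ge0$. Also, (2.2) gives $\phi(q,w^k)\le\phi(q,z^k)+2\langle w^k-q,Jw^k-Jz^k\rangle$. Using (2.2) once more, we obtain
$$s_{k+1}+\phi(x^{k+1},w^k)\le\phi(q,w^k)\le s_k+G_k+\frac{2\hat\alpha_k}{1-\hat\alpha_k}\langle w^k-q,v^k-Jw^k\rangle.\tag{3.7}$$

**Lemma 3.7.** *Suppose that $G_k\le2\vartheta\alpha_k\|x^k\|\,\|z^k\|$ for some $\vartheta\in[0,1)$ and all large $k$. Then $\{x^k\}$, $\{y^k\}$, $\{z^k\}$ and $\{w^k\}$ are bounded.*

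*Proof.* If $\{s_k\}$ is unbounded, there is a subsequence along which $s_k<s_{k+1}\to\infty$. Along it, (3.7) gives $\|w^k\|\to\infty$ and $\|x^k\|\le\|w^k\|+2\|q\|$. Moreover, $\|z^k\|/\|w^k\|\to1$. Hence
$$0<s_{k+1}-s_k\le(2\vartheta-2+o(1))\,\alpha_k\|w^k\|^2,$$
which is impossible. So $\{x^k\}$ is bounded. Then B6 bounds $\{y^k\}$, inequality (3.6) bounds $\{z^k\}$, and the boundedness of $\{w^k\}$ follows. □

**Proposition 3.8.** *Suppose that $\omega_E(\alpha_k)=o(\gamma_k)$, and that one of the following holds:*

*(a) $\gamma_k\le1$ for all $k$;*

*(b) $E$ satisfies (L) and $\gamma_k\le1+\sigma_p+\eta_k$, where $0\le\eta_k=o(\sqrt{\alpha_k})$.*

*Then $x^k\to P_{S^*}u$ in norm.*

*Proof.* In case (a), $G_k\le-\phi(z^k,x^k)$. In case (b), fix $A>A_p$; Lemma 3.6 gives $G_k\le A\eta_k^2\|x^k\|\,\|z^k\|$ for large $k$. In both cases the sequences are bounded by Lemma 3.7, and $\max\{G_k,0\}=o(\alpha_k)$.

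Since $2\langle w^k-q,Jw^k-Jq\rangle\ge\phi(q,w^k)$, (3.7) yields $s_{k+1}\le(1-\hat\alpha_k)s_k+\hat\alpha_kr_k$, where
$$r_k=2\langle w^k-q,v^k-Jq\rangle+\frac{(1-\hat\alpha_k)G_k-\phi(x^{k+1},w^k)}{\hat\alpha_k}.$$
By Lemma 2.2 and Proposition 2.1(i), it suffices to prove $\limsup r_k\le0$. We use a standard subsequence argument; compare [15, Lemma 2.2]. Suppose that $r_k\ge\varepsilon>0$ along a subsequence, and take all limits along it. Then
$$|G_k|=O(\alpha_k),\qquad\phi(x^{k+1},w^k)=O(\alpha_k).\tag{3.8}$$

*Step 1: $z^k-x^k\to0$.* In case (a) this follows from $\phi(z^k,x^k)\le-G_k$. In case (b), fix $\eta\in(0,\eta_0]$. By Lemma 3.6,
$$(1+\sigma_p+\eta_k)G_k\le A\eta^2\|x^k\|\,\|z^k\|-(\eta-\eta_k)\phi(x^k,z^k).$$
Thus $\limsup\phi(x^k,z^k)\le A\eta\sup_k\|x^k\|\,\|z^k\|$. Now let $\eta\downarrow0$.

*Step 2: $y^k-x^k\to0$.* Otherwise $\phi(x^k,y^k)$ is bounded away from zero along a further subsequence. The second equation in (3.3) then gives
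$$\gamma_k=O(\|z^k-x^k\|).\tag{3.9}$$
In particular $\gamma_k\to0$. Let $t_k$ be the multiplier in (3.3). Since $G_k\le-(1-\gamma_k)t_k\phi(x^k,y^k)$, (3.8) gives $t_k=O(\alpha_k)$, and so $\|Jz^k-Jx^k\|=O(\alpha_k)$. By Lemma 2.3(i), $\|z^k-x^k\|=O(\omega_E(\alpha_k))=o(\gamma_k)$. This contradicts (3.9).

*Step 3: Conclusion.* We also have $w^k-z^k\to0$ and $x^{k+1}-w^k\to0$. We may therefore assume that $x^k$, $w^k$ and $x^{k+1}$ converge weakly to the same point $\bar x\in C$. By Step 2 and demiclosedness, $\bar x\in\operatorname{Fix}(K)$. Since $\lambda_k(Jx^{k+1}-Jw^k)\to0$, (3.2) and B2 give $f(\bar x,y)\ge0$ for all $y\in C$. So $\bar x\in S^*$, and Proposition 2.1(ii) gives the contradiction
$$\varepsilon\le\limsup r_k\le2\langle\bar x-q,Ju-Jq\rangle\le0.\qquad\square$$

## 4. Counterexamples

In this section $C=E$, $f=0$, $\lambda_k=\beta_k=1$ and $u^k=u$. Then B1–B5 hold, and the iteration becomes
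$$Jx^{k+1}=\alpha_kJu+(1-\alpha_k)Jz^k.\tag{4.1}$$
We construct the orbit first and the mapping $K$ afterwards. Given $q\in E$, call a pair $(x,z)$ with $z\ne x$ *$\gamma$-feasible* if
$$\langle z-x,Jz-Jx\rangle\le\gamma\langle q-x,Jz-Jx\rangle.\tag{4.2}$$
By (2.1) and (2.2), this is equivalent to $\phi(q,z)-\phi(q,x)\le G_\gamma(x,z)$. Feasibility persists when $\gamma$ increases. We speak of *strict* feasibility when the inequality is strict; this is an open condition on $(x,z)$.

**Lemma 4.1.** *Let the points $x^k$ be pairwise distinct, let $(x^k,z^k)$ be $\gamma_k$-feasible, and let (4.1) hold. Assume one of the following:*

*(a) $\inf_k\mu_{\gamma_k}(x^k,z^k)>0$;*

*(b) $x^k\rightharpoonup q$;*

*(c) $q=0$ and $\|x^k\|\to\infty$.*

*Then Algorithm 1 generates $\{x^k\}$ for some single-valued $K$ satisfying B6 with $S^*=\{q\}$. In case (c), $K$ can be chosen continuous.*

*Proof.* Take $y^k\ne x^k$ from Lemma 3.5(ii). By (3.4), $\phi(q,y^k)\le\phi(q,x^k)$. By (4.2), $x^k\ne q$. We shall put $K(x)=\{Tx\}$.

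In cases (a) and (b), let $Tx^k=y^k$, and let $T=q$ off the orbit. Only demiclosedness needs proof. Suppose that $\xi_n\rightharpoonup\xi$ and $\xi_n-T\xi_n\to0$. If infinitely many $\xi_n$ are off the orbit, then $\xi=q$. Otherwise $\xi_n=x^{k_n}$ for large $n$, with $k_n\to\infty$. This is impossible in case (a), and gives $\xi=q$ in case (b).

In case (c), choose disjoint closed balls with centers $x^k$ and radii $0<\rho_k\le\|x^k\|/2$. On the $k$-th ball let $Tx=(1-\|x-x^k\|/\rho_k)y^k$, and let $T=0$ elsewhere. On that ball,
$$\|Tx\|\le\|x^k\|-2\|x-x^k\|\le\|x\|-\|x-x^k\|.$$
So $\|Tx\|\le\|x\|$ everywhere, and $0$ is the only fixed point. A bounded set meets only finitely many of the balls. Hence $T$ is continuous and maps bounded sets to relatively compact sets, which implies demiclosedness. □

We first treat shallow cuts. The projection step is short where $J^{-1}$ varies rapidly, and there the anchor can push the iterate away from the solution. In a general space these places depend on the scale, so the orbit must travel from one to the next.

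**Proposition 4.2.** *Every admissible rule satisfies $\omega_E(\alpha)=o(\Gamma(\alpha))$ as $\alpha\downarrow0$.*

*Proof.* Suppose that $\Gamma$ is admissible, but $\omega_E(\tau_n)>c\,\Gamma(\tau_n)$ for some $c\in(0,1]$ and some $\tau_n\downarrow0$ with $\tau_1\le1/6$. Then $\Gamma(\tau_n)\to0$. We work in $E^*$ and write $j=J^{-1}$. Fix a unit vector $g\in E^*$, and put
$$q=-jg,\qquad R=2^{99},\qquad L=20R^2,\qquad u=Ljg,\qquad\mu=c/12.$$

A unit vector $d$ is *allowed* at $v\in E^*$ if $\langle q-jv,d\rangle\ge1/2$. A *move* from $v$ in an allowed direction $d$, with weight $\tau\in\{\tau_n\}$, leads to
$$v^+=\tau Lg+(1-\tau)\zeta,\qquad\zeta=v+\ell d,$$
where $\ell>0$ satisfies
$$\mu\Gamma(\tau)\le\langle j\zeta-jv,d\rangle\le2\mu\Gamma(\tau).$$
The possible $\ell$ form a nondegenerate interval, and we always choose $\ell$ so that $v^+$ has not occurred before. If $d$ points from $v$ to a point $\pi$, strict monotonicity shows that
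$$\langle j\pi-jv,d\rangle\ge2\mu\Gamma(\tau)\quad\Longrightarrow\quad\zeta\in[v,\pi].\tag{4.3}$$
Since $2\mu\le1/2$, the pair $(jv,j\zeta)$ is $\Gamma(\tau)$-feasible, and $\mu_{\Gamma(\tau)}(jv,j\zeta)\ge\mu$. Thus Lemma 4.1(a) and admissibility imply:

(∗) Every infinite sequence of moves whose weights satisfy (3.1) converges to $Jq=-g$.

We shall contradict (∗). Let $\Sigma=\{\xi\in E^*:\|\xi\|=1,\ \langle j\xi,g\rangle\ge0\}$. A *target* is a point $\pi=s\xi$ with $\xi\in\Sigma$ and $8\le s\le R$. For a target $\pi$, consider the closed convex set
$$\mathcal C(\pi)=\{v:\ \langle j\pi-q,v-\pi\rangle\ge\tfrac12\|v-\pi\|\}.$$
By monotonicity of $j$, it does not contain $Jq$, and at each of its points other than $\pi$ the direction towards $\pi$ is allowed. If $\|b\|\le8R$, then
$$\langle j\pi-q,Lg+b\rangle\ge L-8R(R+1)\ge\tfrac12(L+8R).$$
Therefore
$$\pi+t(Lg+b)\in\mathcal C(\pi)\qquad(t\ge0,\ \|b\|\le8R).\tag{4.4}$$
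In particular, $Lg\in\mathcal C(\pi)$.

*Step 1: From any $v\in\mathcal C(\pi)$, one can come within any distance $\varepsilon>0$ of $\pi$ by finitely many moves with arbitrarily small weights.*

The triangle $\Delta=\operatorname{conv}\{v,\pi,Lg\}$ is a compact subset of $\mathcal C(\pi)$. For $v'\in\Delta$ with $\|v'-\pi\|\ge\varepsilon$, the quotient $\langle j\pi-jv',\pi-v'\rangle/\|\pi-v'\|$ is at least some $\kappa>0$. Choose weights $\alpha_k\in\{\tau_n\}$, as small as desired, that satisfy (3.1) and $2\mu\Gamma(\alpha_k)\le\kappa$. Move repeatedly towards $\pi$. By (4.3), the orbit remains in $\Delta$ as long as its distance from $\pi$ is at least $\varepsilon$. Since $Jq\notin\Delta$, (∗) shows that this cannot continue forever.

*Step 2: For each $n$ there is $\xi_n\in\Sigma$ with the following property. If $8\le s<R$ and $s^+=\min\{s+\tau_n,R\}$, then from every point sufficiently near $s\xi_n$, one move of weight $\tau_n$ leads into $\mathcal C(s^+\xi_n)$.*

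Write $\tau=\tau_n$ and $\gamma=\Gamma(\tau)$. Choose $\xi,\xi'$ with $\|\xi\|=1$, $\|\xi'-\xi\|\le\tau$ and $\|j\xi'-j\xi\|\ge c\gamma$. Changing both signs if necessary, we have $\xi_n:=\xi\in\Sigma$. Take a unit vector $e\in E^*$ with $\langle j\xi'-j\xi,e\rangle\ge c\gamma$, and write $\xi'+\tau e=\xi+\tau b$, so that $\|b\|\le2$. The gradient inequality for $\|\cdot\|^2$, used at $\xi'$ and then at $\xi$, gives
$$\|\xi+\tau b\|^2\ge1+2\tau\langle j\xi,b\rangle+2c\tau\gamma.$$
Since also $\|\xi-\tau b\|^2\ge1-2\tau\langle j\xi,b\rangle$, we obtain
$$\|\xi+\tau b\|^2+\|\xi-\tau b\|^2-2\ge2c\tau\gamma.\tag{4.5}$$

Let $\pi=s\xi$, $s'=(1-3\tau)s\ge s/2$ and $\pi_\pm=s'(\xi\pm\tau b)$. Then $\|\pi_\pm-\pi\|\le5s\tau$, and
$$\langle q-j\pi,\pi_\pm-\pi\rangle\ge s^2\tau-5s\tau>\tfrac12\|\pi_\pm-\pi\|.$$
So for $v$ sufficiently near $\pi$, both directions $d_\pm$ from $v$ to $\pi_\pm$ are allowed. We may also require $\|v-\pi\|\le s\tau$. By (4.5),
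$$\phi(jv,j\pi_+)+\phi(jv,j\pi_-)\ge2\phi(jv,s'j\xi)+2(s')^2c\tau\gamma\ge\tfrac12s^2c\tau\gamma.$$
On the other hand, (2.1) gives $\phi(jv,j\pi_\pm)\le12s\tau\langle j\pi_\pm-jv,d_\pm\rangle$. Hence, for one of the signs,
$$\langle j\pi_\pm-jv,d_\pm\rangle\ge sc\gamma/48\ge2\mu\gamma.$$
Move in that direction. By (4.3), $\|\zeta-\pi\|\le5s\tau$, and so $\|\zeta\|\le2R$. Consequently
$$v^+=s^+\xi+\tau(Lg+b'),\qquad b'=\frac{\zeta-s^+\xi}{\tau}-\zeta,\qquad\|b'\|\le7R+1\le8R.$$
Now (4.4) applies.

*Step 3: Passing from one ray to another.*

Let $\xi,\xi'\in\Sigma$ with $\|\xi-\xi'\|\le1/4$, and let $8\le s\le R$. For $v=2s\xi$ and $\pi=s\xi'$ we have $\|v-\pi\|\le5s/4$ and $\langle j\pi,v-\pi\rangle\ge s^2/2\ge4s$. It follows that
$$2s\xi\in\operatorname{int}\mathcal C(s\xi').\tag{4.6}$$
For $\xi\in\Sigma$ and $t\in[0,1]$, the vector $v_t=(1-t)\xi+tg$ satisfies $\langle jv_t,g\rangle\ge0$, by monotonicity. Also $\|v_t\|\ge\max\{1-t,2t-1\}\ge1/3$. So $v_t/\|v_t\|$ is a $12$-Lipschitz path in $\Sigma$ from $\xi$ to $g$. Thus any two points of $\Sigma$ are joined in $\Sigma$ by a chain of $96$ links, each of length at most $1/4$.

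*Step 4: The orbit.*

At stage $n$, list the targets $8\xi_n,(8+\tau_n)\xi_n,\dots,R\xi_n$. Continue along a chain from $\xi_n$ to $\xi_{n+1}$, halving the radius at each link. Since $R=8\cdot2^{96}$, this ends at $8\xi_{n+1}$, where the next stage begins.

By Step 2 or (4.6), each listed target has a neighborhood, of radius at most $1$, from which at most one move leads into the set $\mathcal C$ of the next target. By Step 1, we then reach the neighborhood of that next target using weights at most $\tau_n$. Start at $8\xi_1$ and concatenate these moves. Stage $n$ has finitely many moves, with weights at most $\tau_n$ whose sum is at least $R-8$. So (3.1) holds. But the orbit has norm at least $7$ infinitely often, which contradicts (∗). □

For deep cuts we need to turn around $q$ at an arbitrarily small cost. The device of projecting successively onto many nearby lines is familiar from counterexamples for projection methods; compare Hundal [9].

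**Lemma 4.3.** *Suppose that $q\notin[x,x']$ and $\phi(q,x')<\phi(q,x)$. There is a finite chain from $x$ to $x'$ along which $\phi(q,\cdot)$ decreases, and whose consecutive pairs are strictly $\gamma$-feasible for every $\gamma>1$. All its points have the form $q+t(y-q)$ with $t>0$ and $y\in[x,x']$.*

*Proof.* If $z\ne y$ and
$$\langle q-z,Jz-Jy\rangle\ge0,\tag{4.7}$$
then $(y,z)$ is strictly $\gamma$-feasible for $\gamma>1$, and $\phi(q,z)<\phi(q,y)$ by (2.2). We build a chain of such pairs.

Let $\xi_i=x-q+\frac iN(x'-x)$ for $0\le i\le N$. Starting from $x_0=x$, let $x_{i+1}$ be the generalized projection of $x_i$ onto the line $q+\mathbb R\xi_{i+1}$. Write $x_i=q+t_i\xi_i$. The pair $(x_i,x_{i+1})$ satisfies (4.7) with equality, so
$$\phi(q,x_{i+1})=\phi(q,x_i)-\phi(x_{i+1},x_i).$$
Thus the $x_i$ and $t_i$ are bounded independently of $N$. By minimality, (2.1) and the uniform continuity of $J$,
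$$\phi(x_{i+1},x_i)\le\phi(q+t_i\xi_{i+1},q+t_i\xi_i)=o(1/N),$$
uniformly in $i$. For large $N$, therefore, $\phi(q,x_i)>\phi(q,x')>0$ for all $i$. So the $|t_i|$ are bounded away from zero, while $\max_i|t_{i+1}-t_i|\to0$ by Proposition 2.1(i). Since $t_0=1$, all $t_i$ are positive for large $N$.

By monotonicity of $J$, (4.7) holds whenever $z\in[q,y]$. Hence $\phi(q,\cdot)$ increases along rays from $q$, which forces $t_N>1$. We may therefore append $x'$ to the chain. Finally, delete repeated points. □

**Proposition 4.4.** *Assume (L). If $\limsup_{\alpha\downarrow0}(\Gamma(\alpha)-1-\sigma_p)/\sqrt\alpha>0$, then $\Gamma$ is not admissible.*

*Proof.* Choose $c>0$ and $\tau_n\downarrow0$ with $\Gamma(\tau_n)\ge1+\sigma_p+c\sqrt{\tau_n}$. The anchor will be the solution itself, $u=q$.

*Step 1: An iteration that moves away from $q$.* In $\ell^p_3$, for $0<m\le1/2$ and $0\le\rho\le1$, let
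$$q=\big((1-m)^{1/p},m^{1/p},0\big),\qquad x(t)=\big((1-m)^{1/p},m^{1/p}t,\rho\big),\qquad N=1+\rho^p.$$
Then $\|x(t)\|^p=N+m(|t|^p-1)$. Taylor's formula gives, uniformly in $\rho$ and for bounded $t,t'$,
$$\phi(x(t),x(t'))=2mN^{2/p-1}D(t,t')+O(m^2),\tag{4.8}$$
$$\begin{aligned}\phi(q,x(t))&=1+\|x(t)\|^2-2\|x(t)\|^{2-p}\big(1-m+mt^{\langle p-1\rangle}\big)\\&=\Phi(\rho)+2mD(1,t)+O(m\rho^p+m^2).\end{aligned}\tag{4.9}$$
Here $\Phi(\rho)=1+N^{2/p}-2N^{2/p-1}$ is strictly increasing, and $\Phi(0)=0$.

Take an extremal pair $(a,b)$. After replacing it by $(-a,-b)$ if necessary, the nonzero numbers $|b|^p-|a|^p$ and $b^{\langle p-1\rangle}-a^{\langle p-1\rangle}$ have the same sign. Then
$$D(1,sb)-D(1,sa)=\frac{s^p}{p'}(|b|^p-|a|^p)-s^{p-1}\big(b^{\langle p-1\rangle}-a^{\langle p-1\rangle}\big)$$
takes opposite signs at some points $0<s_1<s_2$. By (4.9) and the intermediate value theorem, for all small $m$ and $\rho$ there is $s\in[s_1,s_2]$ such that $x=x(sa)$ and $z=x(sb)$ satisfy
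$$\phi(q,z)-\phi(q,x)=m^2.\tag{4.10}$$
By (4.8) and extremality, there are $\kappa_1,\kappa_2>0$, independent of $m$, $\rho$ and $\eta\in[0,1]$, such that
$$(\sigma_p+\eta)\phi(x,z)-\phi(z,x)\ge\kappa_1\eta m-\kappa_2m^2.$$
For small $\tau>0$, take $\eta=c\sqrt\tau$ and $m=\kappa\eta$, where $\kappa=\kappa_1/(\kappa_2+4)$. Then $G_{1+\sigma_p+\eta}(x,z)\ge4m^2/3$. So $(x,z)$ is strictly $(1+\sigma_p+\eta)$-feasible.

Let $x^+=J^{-1}(\tau Jq+(1-\tau)Jz)$. Fix $\rho_0>0$ small enough for the preceding argument, with $\rho_0<\min\{1/2,\kappa^2c^2/12\}$. If $\rho\le\rho_0$ and $\tau$ is small, then $\|z-q\|\le2\rho_0$. By (2.2) and (4.10),
$$\phi(q,x^+)\ge\phi(q,z)-2\tau\langle q-z,Jq-Jz\rangle\ge\phi(q,x)+(\kappa^2c^2-12\rho_0)\tau>\phi(q,x).\tag{4.11}$$

*Step 2: Combining the scales.* Put $\rho_n=\rho_0(1+1/n)/2$ and $m_n=\kappa c\sqrt{\tau_n}$. Pass to a subsequence of $\{\tau_n\}$ so that Step 1 applies to each $(\tau_n,\rho_n)$ and $\sum m_n<1$. Define
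$$q=\Big(1-\sum_{n\ge1}m_n\Big)^{1/p}h_0+\sum_{n\ge1}m_n^{1/p}h_{2n}.$$
The vectors $q-m_n^{1/p}h_{2n}$, $h_{2n}$ and $h_{2n+1}$ span a copy of $\ell^p_3$ in which $q$ has the form used in Step 1. Let $x_n,z_n,x_n^+$ be the resulting points of $E$.

By (4.9), the subsequence can be chosen so that $\phi(q,x_n)$ decreases to $\Phi(\rho_0/2)>0$. By uniform continuity of $J^{-1}$, we have $x_n^+-z_n\to0$, and we may also arrange that $\|x_n^+-z_n\|\le\rho_0/4$ for all $n$. All three sequences converge weakly to $q$.

The functional $Jh_{2n+1}+Jh_{2n+3}$ vanishes at $q$ and is at least $\rho_0/4$ at $x_n$, $x_n^+$ and $x_{n+1}$. So the segments $[x_n^+,x_n]$ and $[x_n^+,x_{n+1}]$ have distance at least $\rho_0/8$ from $q$. By (4.11) and Lemma 4.3, there are chains from $x_n^+$ to $x_n$ and from $x_n^+$ to $x_{n+1}$. Their points are bounded uniformly in $n$, and hence so are the coefficients $t$ in Lemma 4.3. These points therefore converge weakly to $q$ as $n\to\infty$.

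At stage $n$, do the following $\lceil1/\tau_n\rceil$ times: use the pair $(x_n,z_n)$ with weight $\tau_n$ to arrive at $x_n^+$, and follow the chain back to $x_n$. On the last occasion, follow the chain to $x_{n+1}$ instead. This gives a sequence of pairs $(\bar x^k,\bar z^k)$ with
$$\bar x^k\rightharpoonup q,\qquad\phi(q,\bar x^k)\ge\Phi(\rho_0/2).$$
Each pair is strictly feasible, with parameter $1+\sigma_p+c\sqrt{\tau_n}$ for $(x_n,z_n)$ and $1+\sigma_p$ for the links of the chains.

*Step 3: An exact orbit.* Choose positive $\varepsilon_k\to0$ so that the $k$-th pair stays feasible when its entries move by less than $\varepsilon_k$. If it is a link of a chain, then $\bar x^{k+1}=\bar z^k$. Give it a weight $\alpha_k\in\{\tau_n\}$ with $\alpha_k\le1/(k+1)$, so small that
$$\|J^{-1}(\alpha_kJq+(1-\alpha_k)J\bar z^k)-\bar x^{k+1}\|<\varepsilon_{k+1}.$$
For the pairs $(x_n,z_n)$, the left side is already zero.

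Put $x^0=\bar x^0$. Inductively, choose $z^k$ within $\varepsilon_k$ of $\bar z^k$ so that the point $x^{k+1}$ given by (4.1) is within $\varepsilon_{k+1}$ of $\bar x^{k+1}$ and has not occurred before. This is possible because (4.1) defines a homeomorphism $z^k\mapsto x^{k+1}$.

The weights satisfy (3.1), each pair $(x^k,z^k)$ is $\Gamma(\alpha_k)$-feasible, and $x^k$ converges to $q$ weakly but not strongly. Lemma 4.1(b) completes the proof. □

**Proof of Theorems 3.2 and 3.3.** Sufficiency follows from Proposition 3.8, and necessity from Propositions 4.2 and 4.4. Under (L), Lemma 2.3(ii) identifies the order of $\omega_E$. □

**Proof of Theorem 3.4.** (i) Choose $c\in(0,c_p)$ with $\gamma_k\le1+\sigma_p+c\sqrt{\alpha_k}$ for large $k$, and $A>A_p$ with $Ac^2<2(1+\sigma_p)$. By Lemma 3.6,
$$G_k\le\frac{Ac^2}{1+\sigma_p}\,\alpha_k\|x^k\|\,\|z^k\|$$
for large $k$. So Lemma 3.7 applies.

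(ii) Take $q=u=0$. Choose $c>c_p$ so that $\gamma_k\ge1+\sigma_p+\eta_k$ for large $k$, where $\eta_k=c\sqrt{\alpha_k}$. Take an extremal pair with $D(a,b)=1$ and $W(a,b)=1/\Lambda_p$. For large $k$, put $m_k=A_p\eta_k$ and define unit vectors in $\ell^p_2$ by
$$\zeta_k=\big((1-m_k|a|^p)^{1/p},m_k^{1/p}a\big),\qquad\zeta_k'=\big((1-m_k|b|^p)^{1/p},m_k^{1/p}b\big).$$
Their first coordinates differ by $m_k/\Lambda_p+O(m_k^2)$ in absolute value. So (2.5) gives
$$(\sigma_p+\eta_k)\phi(\zeta_k,\zeta_k')-\phi(\zeta_k',\zeta_k)=2\eta_km_k-\frac{m_k^2}{A_p}+o(\eta_k^2)=(A_p+o(1))c^2\alpha_k.$$
Fix $1<\vartheta<c^2/c_p^2$. By (2.3),
$$G_{1+\sigma_p+\eta_k}\big(\zeta_k,(1+\vartheta\alpha_k)\zeta_k'\big)=\big(2c^2/c_p^2+o(1)\big)\alpha_k>(1+\vartheta\alpha_k)^2-1$$
for large $k$. Hence there is $k_0$ such that, for $k\ge k_0$, the pair $(\zeta_k,(1+\vartheta\alpha_k)\zeta_k')$ is $\gamma_k$-feasible, $\alpha_k\le1/2$, and $\varrho_k:=(1-\alpha_k)(1+\vartheta\alpha_k)>1$. By (3.1), $\prod_{k\ge k_0}\varrho_k=\infty$.

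Divide the indices $k\ge k_0$ into finite intervals $I$ with $\prod_{k\in I}\varrho_k\ge16$, each preceded by two spare indices. For $\min I\le k\le\max I+1$, define
$$\xi^k=\bigotimes_{i\in I,\ i<k}\zeta_i'\ \otimes\bigotimes_{i\in I,\ i\ge k}\zeta_i\ \in\ell^p(\{0,1\}^I).$$
Both the norm and the pairing $\langle\cdot,J\cdot\rangle$ are multiplicative on elementary tensors. So for $k\in I$, the unit vectors $\xi^k,\xi^{k+1}$ have the same values of $\phi$, in both orders, as $\zeta_k,\zeta_k'$. Embed these spaces in $E$ using disjoint finite subsets of $\{h_1,h_2,\dots\}$, and define the orbit as follows.

* Put $x^0=h_0$. For $k<k_0$ take $z^k=(1-\frac12\min\{\gamma_k,1\})x^k$, which satisfies (4.2).
* Before an interval $I$, let $\xi$ be the unit direction of the current iterate, and let $\xi'=\xi^{\min I}$. At the two spare indices, take for $z^k$ the generalized projection of $x^k$, first onto $\mathbb R(\xi+\xi')$ and then onto $\mathbb R\xi'$. These pairs satisfy (4.7). As $\xi$ and $\xi'$ are disjoint, the projections multiply the norm by $2^{-1/p}$ and $2^{-1/p'}$. Including the factors $1-\alpha_k$, we reach a positive multiple of $\xi'$ and lose at most a factor $8$.
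* For $k\in I$ we have $x^k=\|x^k\|\xi^k$, and we take $z^k=(1+\vartheta\alpha_k)\|x^k\|\xi^{k+1}$. This pair is feasible by homogeneity, and $\|x^{k+1}\|=\varrho_k\|x^k\|$.

Thus $\|x^k\|\to\infty$. The norms are strictly monotone on the initial segment and within each block, and any other two iterates have different supports. So the iterates are pairwise distinct, and Lemma 4.1(c) applies. □

**Remark 4.5.** The counterexamples in Propositions 4.2 and 4.4 choose their own weights, which need not be monotone. They also use discontinuous mappings $K$, as B6 permits. Theorem 3.4(ii) and Example 5.1 below apply to prescribed weights and use continuous mappings. For prescribed weights and $\gamma_k=1+\sigma_p+c\sqrt{\alpha_k}$ with $0<c\le c_p$, we do not decide whether strong convergence always holds.

## 5. Applications

We finish with three examples in which the weights are given in advance. In the first two, the inputs not mentioned are as in Section 4.

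**Example 5.1.** Assume (L), and suppose that $\gamma_k\le1$ and $\gamma_k^{r-1}\le M\alpha_k$ for all $k$. Then convergence fails even for a constant mapping $K$.

Let $\kappa=1$ if $p>2$ and $\kappa=0$ if $p<2$. Put
$$x(s)=J^{-1}(\kappa Jh_0+sJh_1),\qquad\psi(s)=\langle x(s),Jh_1\rangle.$$
The function $\psi$ is increasing. By (2.4), it is odd and $|\psi(s)|\ge|s|^{1/(r-1)}$. Take $K\equiv\{x(-1)\}$ and $u=x^0=x(L)$, where $L=M\psi(1)^{r-1}$.

Suppose that $x^k=x(s)$ with $s\ge0$. By (3.3) and (2.1), $z^k=x(s')$, where
$$\psi(s)-\psi(s')\le\gamma_k(\psi(s)+\psi(1)).$$
Thus $\psi(s')\ge-\gamma_k\psi(1)$, and so $s'\ge-L\alpha_k$. The parameter of $x^{k+1}$ is $\alpha_kL+(1-\alpha_k)s'\ge0$. By induction, the orbit stays away from the only solution $x(-1)$.

**Example 5.2.** Under (L), Proposition 3.8 and Theorem 3.4(ii) show that, for any weights satisfying (3.1), a constant parameter $\gamma$ gives strong convergence for all problems exactly when $0<\gamma\le1+\sigma_p$.

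In the Euclidean plane $\sigma_2=1$, and the endpoint $\gamma=2$ fails. Let $K(x)=\{Tx\}$, where
$$Tx=\frac{\|x\|}{\sqrt2}(1,-1)\ \text{ if }x_2\ge0,\qquad Tx=\frac{\|x\|}{\sqrt2}(1,1)\ \text{ if }x_2<0.$$
Since $\|Tx\|=\|x\|$ and $\|Tx-x\|\ge\|x\|/\sqrt2$, B6 holds with $S^*=\{0\}$. Take $u=x^0=(1,0)$. Then $z^k=Tx^k$. Taking the inner product of (4.1) with the unit vector along $Tx^k$ gives
$$\|x^{k+1}\|\ge\frac{\alpha_k}{\sqrt2}+(1-\alpha_k)\|x^k\|.$$
Hence $\|x^k\|\ge1/\sqrt2$ for all $k$.

**Example 5.3.** Let $E$ be $\ell^4$, $L^4(\Omega)$ or $W^{m,4}(\Omega)$. With $\sigma=2-\sqrt3$ we have the identity
$$4\big(D(b,a)-\sigma D(a,b)\big)=(1+\sqrt3)(a-b)^2(a+\sigma b)^2.$$
This recovers the known value $\sigma_4=2-\sqrt3$ (see [3, 14]), and shows that the extremal pairs are the nonzero multiples of $(-\sigma,1)$. By (2.6),
$$\Lambda_4=\frac{3(1+\sqrt3)}2,\qquad c_4=\frac{\sqrt{6(4\sqrt3-6)}}{\Lambda_4}\approx0.576.$$
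Take $\alpha_k=1/(k+2)$. Proposition 3.8, Theorem 3.4(ii) and Example 5.1 give the exact ranges in Table 5.1. The last row excludes $b=1/2$ because $c_4<1$.

| $\gamma_k$ | $x^k\to P_{S^*}u$ for all problems and inputs if and only if |
|---|---|
| $(k+2)^{-b}$, $b>0$ | $b<1/3$ |
| constant $\gamma>0$ | $\gamma\le3-\sqrt3$ |
| $3-\sqrt3+(k+2)^{-b}$, $b>0$ | $b>1/2$ |

Table 5.1

## References

[1] Y.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Lecture Notes in Pure and Appl. Math. 178, pp. 15–50, Marcel Dekker, New York, 1996.

[2] K. Aoyama, Y. Kimura, F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, arXiv:1202.1628, 2012.

[3] H.H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, Math. Oper. Res. 42 (2017) 330–348.

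[4] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Stud. 63 (1994) 123–145.

[5] B. Djafari Rouhani, V. Mohebbi, Proximal point method for quasi-equilibrium problems in Banach spaces, Numer. Funct. Anal. Optim. 41 (2020) 1007–1026.

[6] B. Djafari Rouhani, V. Mohebbi, Extragradient methods for quasi-equilibrium problems in Banach spaces, J. Aust. Math. Soc. 112 (2022) 90–114.

[7] B. Djafari Rouhani, V. Mohebbi, On the approximation of solutions of quasi-equilibrium problems with errors, Commun. Optim. Theory 2026 (2026) 11.

[8] O. Hanner, On the uniform convexity of $L^p$ and $l^p$, Ark. Mat. 3 (1956) 239–244.

[9] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35–61.

[10] A.N. Iusem, M. Nasri, Inexact proximal point methods for equilibrium problems in Banach spaces, Numer. Funct. Anal. Optim. 28 (2007) 1279–1308.

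[11] S. Kamimura, W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, SIAM J. Optim. 13 (2002) 938–945.

[12] S. Kindermann, A note on the approximate symmetry of Bregman distances, arXiv:1808.06790, 2018.

[13] W. Nilsrakoo, S. Saejung, Strong convergence theorems by Halpern–Mann iterations for relatively nonexpansive mappings in Banach spaces, Appl. Math. Comput. 217 (2011) 6577–6586.

[14] M. Nilsson, P. Giselsson, The symmetry coefficient of positively homogeneous functions, arXiv:2504.18296, 2025.

[15] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454, 2026.

[16] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240–256.
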